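# Stochastic Bandits on Multimodal Distributions: Minimax Regret and a Separation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with $N$ arms and horizon $T$ in which each arm is a mixture of $M$ Gaussians and arms are ranked by a $\rho$-Lipschitz function of the mixture parameters. Jain, Bhatt and Koppel (2026) proved a lower bound of order $T^{1/2}$ and an upper bound of order $T^{2/3}$. Their upper bound needs a good initialization and a separation that grows polynomially in $1/\bar w$, where $\bar w$ is the smallest weight. For $M\ge3$ and every separation $D$ above a numerical constant, we determine the minimax regret up to numerical constants. No initialization is needed. Under the earlier separation condition the regret is $\Theta(\rho M\sqrt{NT/\bar w})$. This rate persists down to a threshold at $D=\sqrt{2\log(1/(M\bar w))}+O(1)$. Below the threshold it becomes $\Theta(\rho D^{5/2}e^{-D^2/4}\sqrt{MNT}/\bar w)$, and we also resolve the transition between the two. One anytime, polynomial-time algorithm attains all these rates.

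## 1 INTRODUCTION

In a stochastic bandit, a learner repeatedly selects an arm and observes a draw from its reward distribution. When rewards come from several latent subpopulations, the learner may care about these subpopulations individually. Jain, Bhatt and Koppel (2026) model this by letting each arm be a mixture of Gaussians (MoG) and ranking arms by a metric $m_f$ of the mixture parameters.

Their explore-then-exploit algorithm, ETE-EM, has regret $\widetilde O(\bar w^{-2}N^{1/3}\rho^{2/3}T^{2/3})$ (their Theorem 3.4). It requires expectation maximization (EM) to start near the true parameters. It also requires the modes to be $\Omega((\bar w\bar\nu)^{-1/2})$ apart, where $\bar\nu$ is the smallest variance. Their lower bound has order $\sqrt{MNT}$, and they leave the gap open. We close it and find the optimal dependence on $T$, $N$, $M$, $\bar w$, $\rho$ and the separation simultaneously.

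**Motivating application.** Suppose a platform wants to serve a small group of users whose responses lie between those of two large groups. Even if the three groups are many standard deviations apart, the tails of the large groups can outnumber the small group everywhere. Our result says when this starts to affect the regret, and by how much.

**Related Literature and Novelty.** Cassel et al. (2018) and Kock et al. (2022) study bandits for general functionals of the reward distribution. The latter obtain the optimal $\sqrt T$ rate for bounded rewards and functionals that are Lipschitz in Kolmogorov distance. The exponent $1/2$ is therefore to be expected once parameters can be estimated at rate $n^{-1/2}$. The harder question is the factor in front of $\sqrt{NT}$, and existing estimation results do not determine it.

Kwon and Caramanis (2020) estimate every mode to relative accuracy $\epsilon$ from $\widetilde O(\bar w^{-1}\epsilon^{-2}+M\bar w^{-2})$ samples without initialization. They need a separation of at least a large multiple of $\sqrt{\log(1/\bar w)}$ standard deviations, which for unit variances is well above our threshold. Nguyen et al. (2026a,b) obtain separation-dependent rates, including minimax rates for unknown unequal variances. They study a fixed number of components whose separation tends to zero, with constants that depend on the number of components and on the parameter space. Our constants depend on no parameter of the problem.

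We use several known ideas. The local fit is Stein's method of moments for a truncated normal (Ebner et al., 2023). Greedy selection followed by refitting resembles orthogonal matching pursuit (Pati et al., 1993). Regev and Vijayaraghavan (2017) refine mixture estimates from local moments using diagonal dominance. Our index combines medians (Bubeck et al., 2013) with a bonus of the form used by Simchi-Levi et al. (2022), and its analysis follows the pattern of MOSS (Audibert and Bubeck, 2009). Building a hard functional on a packing goes back to Nemirovski (2000); see also Koltchinskii and Zhilova (2018). Thresholds on the scale $\sqrt{2\log(1/w)}$ are familiar from sparse mixture detection (Donoho and Jin, 2004).

The new ingredients are a choice of window width that balances conditioning against contamination, a global analysis of the resulting estimator with no logarithmic loss, and a matching family of hard mixtures.

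The **main contributions** are:

- A lower bound that holds for separated mixtures (Theorem 3.1). For equal weights it is $\Omega(\rho M^{3/2}\sqrt{NT})$, so the order $\sqrt{MNT}$ cannot be attained for all metrics.
- A polynomial-time estimator that needs no initialization and no bound on the means, and whose error does not depend on $\bar\nu$ (Theorem 3.2).
- An anytime policy that matches the lower bound (Theorem 3.3). For the max-mean and spread metrics with well-separated modes, we show that the optimal rate is the smaller $\sqrt{NT/\bar w}$ (Corollary 3.4).

**Notation.** The letters $c,C$ denote positive numerical constants that may change from line to line. We write $\phi$ for the standard normal density, $\mathcal N(\mu,\nu)$ for the Gaussian with mean $\mu$ and variance $\nu$, and $B(x,r)=[x-r,x+r]$. For a signed measure $Q$, let $Q[f]=\int f\,dQ$ and $\|Q\|_J=\sup\{|Q(I)|:I\subseteq J\text{ an interval}\}$.

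## 2 ARM ORDERING FOR SEPARATED MOG REWARDS

Fix $M\ge2$, $\bar w\in(0,1/M]$ and $\bar\nu\in(0,1/2]$. An arm with parameter $\theta=(\mu_m,\nu_m,w_m)_{m=1}^M$ has reward law $\sum_m w_m\mathcal N(\mu_m,\nu_m)$. The mode that generated a reward is not observed. Let $\mathcal P$ be the closed convex set of parameters that satisfy $\sum_m w_m=1$ and the following conditions.

**(C1)** (*Variances and Weights*) $\bar\nu\le\nu_m\le1$ and $w_m\ge\bar w$ for all $m$.

**(C2)** (*Constant Separation*) $\mu_{m+1}-\mu_m\ge D$ for all $m<M$, where $D\ge D_0$ and $D_0$ is a sufficiently large numerical constant.

The learner knows $\mathcal P$ and the metric.

**Definition 2.1** (Sensitivity; Jain et al., 2026). A metric $m_f:\mathcal P\to\mathbb R$ is *$\rho$-sensitive* if $|m_f(\theta)-m_f(\theta')|\le\rho\|\theta-\theta'\|_1$ for all $\theta,\theta'\in\mathcal P$.

**Example 2.2.** The *max-mean* $\mu_M$ and the *spread* $\mu_M-\mu_1$ are $1$-sensitive. A weighted Sharpe ratio is sensitive once the means are bounded. Our upper bound covers it as well, since its proof applies to any closed convex subset of $\mathcal P$ that contains the arms.

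**Definition 2.3** (Masking Factor). Let $s=D^2/2-\log\frac1{M\bar w}$, and set

$$
\Psi=\begin{cases}1,& s\ge D,\\ (D/s)^{5/2},&1\le s<D,\\ D^{5/2}e^{(1-s)/2},& s<1,\end{cases}
\qquad\qquad \Lambda=\frac{M\Psi}{\sqrt{\bar w}}.
$$

To interpret $s$, place a mode of weight $\bar w$ at distance $D$ from a mode of weight $1/M$, both with unit variance. Then $e^s$ is the ratio of their weighted densities at the center of the lighter mode.

We have $\Psi=1$ exactly when $D\ge1+\sqrt{1+2\log(1/(M\bar w))}$. This holds under the separation assumption of Jain et al., if its unspecified constant is taken to be at least $D_0$. For $s<1$ we have $\Lambda=\sqrt{eM}\,D^{5/2}e^{-D^2/4}/\bar w$.

## 3 MINIMAX REGRET FOR MOG METRICS

### 3.1 Pseudo-Regret

An instance consists of $\theta^1,\dots,\theta^N\in\mathcal P$. Its gaps are $\Delta_i=\max_jm_f(\theta^j)-m_f(\theta^i)$, and $\Delta_{\max}=\max_i\Delta_i$. A policy $\pi$ that plays arms $i_1,\dots,i_T$ has regret $\mathsf R_T=\mathbb E\sum_{t\le T}\Delta_{i_t}$. For a gap bound $G>0$, define

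$$
\mathsf R_T^*=\sup_{m_f\ \rho\text{-sensitive}}\ \inf_\pi\ \sup_{\text{instances with }\Delta_{\max}\le G}\mathsf R_T .
$$

We begin with the lower bound.

**Theorem 3.1.** *Let $M\ge3$, or let $M=2$ and $s\ge D$. For all $\rho,G>0$ there is a $\rho$-sensitive metric with values in $[0,G]$ such that, for all $T\ge N\ge2$, every policy has an instance with*

$$
\boxed{\mathsf R_T\ge c\min\{GT,\ \rho MT,\ \rho\Lambda\sqrt{NT}\}.}
$$

The proof is in Appendix A.1.

**Estimation.** A light mode between two heavy ones is best observed in a short interval around its mean. We therefore use windows of width proportional to

$$
h=\tfrac16\min\{1,\max(s,1)/D\}\in[1/(6D),1/6].
$$

Given a center $x$ and a signed measure $Q$, the routine $\mathsf{Fit}(x,Q)$ returns a weighted Gaussian $\hat w\mathcal N(\hat\mu,\hat\nu)$. Let $\psi(y)=(1-(y-x)^2/(9h^2))_+^3$. The routine solves the two linear equations

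$$
\hat\mu\,Q[f]+\tilde\nu\,Q[f']=Q[yf],\qquad f\in\{\psi,\ y\psi\}. \tag{1}
$$

It clips $\tilde\nu$ to $[\bar\nu,1]$ to obtain $\hat\nu$, and sets $\hat w=Q[\psi]/\mathcal N(\hat\mu,\hat\nu)[\psi]$.

> **Algorithm 1** (Peel and Refit)
>
> *Input:* the empirical measure $\hat P$ of $n$ rewards. Set $L=\lceil\log_4(n/\bar w)\rceil$.
>
> For stages $k=1,\dots,M$:
>
> 1. Call $x\in h\mathbb Z$ *admissible* if $|x-x_j|\ge D-3h$ for all $j<k$. Let $x_k$ be an admissible maximizer of $(\hat P-\sum_{j<k}\hat g_j)(B(x,h))$. Set $\hat g_k=0$.
> 2. Perform $L$ sweeps. Each sweep updates, simultaneously for all $j\le k$,
> $$\hat g_j\leftarrow\mathsf{Fit}\Big(x_j,\ \hat P-\sum_{l\le k,\ l\ne j}\hat g_l\Big).$$
>
> *Output:* the parameters $\hat\theta_n$ of $\hat g_1,\dots,\hat g_M$, sorted by their centers.

If step 1 has no positive maximum, or (1) is singular, or a fitted weight is not positive, the algorithm returns a fixed element of $\mathcal P$. Step 1 only needs to examine grid points within $h$ of a reward. The algorithm thus uses $\mathrm{poly}(n,M,\log(1/\bar w))$ arithmetic operations and evaluations of $\phi$ and the normal distribution function.

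**Theorem 3.2.** *For every $\theta\in\mathcal P$ and $n\ge1$ there is an event $\mathcal E$ such that*

$$
\mathbb P(\mathcal E^c)\le\frac{C\Lambda^2}{Mn},\qquad
\mathbb E\big[\|\hat\theta_n-\theta\|_2^2\,\mathbf 1_{\mathcal E}\big]\le\frac{C\Lambda^2}{Mn}.
$$

*If $D^2/2-D\ge\log(1/\bar w)$, then also $\mathbb E[(\hat\mu_m-\mu_m)^2\mathbf 1_{\mathcal E}]\le C/(n\bar w)$ for every $m$.*

The proof is in Appendix A.2.

**Upper Bound on Regret.** The policy takes as input an estimator $\hat m_n$ of the metric from $n$ rewards and two numbers $\lambda>0$ and $n_0\ge1$.

> **Algorithm 2** (Median Index Policy)
>
> In round $t$, let $b_t=\lambda\sqrt{t/N}$ and $\tau_t=n_0^{2/3}(t/N)^{1/3}$. For each arm $i$, with $T_i$ previous pulls:
>
> 1. If $T_i\ge3$, let $n\in\{1,2,4,\dots\}$ be the largest value with $3n\le T_i$.
> 2. If $T_i<3$ or $n<\tau_t$, the index is $+\infty$.
> 3. Otherwise split the first $3n$ rewards into three blocks of size $n$. The index is $\tilde m_{i,n}+b_t/n$, where $\tilde m_{i,n}$ is the median of the three values of $\hat m_n$.
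>
> Play an arm with the largest index.

**Theorem 3.3.** *Let $M\ge2$ and let $m_f$ be $\rho$-sensitive. Run Algorithm 2 with $\hat m_n=m_f(\Pi\hat\theta_n)$, where $\Pi$ is Euclidean projection onto $\mathcal P$. Take $\lambda=C_1\rho\Lambda$ and $n_0=C_1\Lambda^2/M$ for a large numerical constant $C_1$. On every instance and for every $T$,*

$$
\mathsf R_T\le C\rho\Lambda\sqrt{NT}+C\Delta_{\max}(N\Lambda^2/M)^{2/3}T^{1/3}. \tag{2}
$$

*Moreover, under the hypotheses of Theorem 3.1, for all $G\le\rho\sqrt M$ and all $T\ge N\ge2$,*

$$
\boxed{\mathsf R_T^*=\Theta\Big(\min\Big\{GT,\ \rho M\Psi\sqrt{NT/\bar w}\Big\}\Big)}
$$

*with numerical implied constants. For larger $G$ the same holds once $T\ge(G/(\rho\sqrt M))^6N\Lambda^2/M$.*

The proof is in Appendix A.3. The policy uses neither $T$ nor $G$.

To compare with ETE-EM, take $\Psi=1$, $G=1$ and $\rho\ge1$. Since $\min\{a,b\}\le a^{1/3}b^{2/3}$ and $M\le1/\bar w$, our bound is at most $C\bar w^{-1}N^{1/3}\rho^{2/3}T^{2/3}$. Up to a constant, it therefore improves on the earlier bound at every horizon, and the ratio grows as $T^{1/6}$.

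Metrics that depend on few modes can be easier than the worst case.

**Corollary 3.4.** *Let $M\ge2$, $N\ge2$, $D^2/2-D\ge\log(1/\bar w)$ and $T\ge NM^4/\bar w$. For the max-mean metric and for the spread metric, the minimax regret over instances with $\Delta_{\max}\le1$ is $\Theta(\sqrt{NT/\bar w})$.*

For $\bar w=1/M$ this is the order $\sqrt{MNT}$ of the lower bound of Jain et al. The proof is in Appendix A.4.

### 3.2 Bayesian Regret

The bound (2) holds on each instance, so it can be averaged over any prior on $\mathcal P^N$. Conversely, the proof of Theorem 3.1 gives a lower bound under a prior that does not depend on the policy. Hence the boxed rate of Theorem 3.3 is also the optimal Bayesian regret for the worst metric and the worst prior on instances with $\Delta_{\max}\le G$.

**Conclusion and Limitations.** We determined the minimax regret of MoG bandits for all separations above a numerical constant. The constants $D_0$ and $C_1$ are not optimized, and we report no experiments. The algorithm uses $M$, $\bar w$ and $D$. Theorem 3.1 concerns a worst-case metric, and particular metrics may be easier. For $M=2$ and $s<D$ we prove only the upper bound.

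**Future Work.** It remains to adapt to unknown $M$, $\bar w$ and $D$, to treat separations below $D_0$ uniformly in $M$, and to find the rates of specific metrics below the threshold.

# Appendix

## A PROOFS

### A.1 Proof of Theorem 3.1

*Proof Outline.* We alternate light and heavy modes and change the variances of the light ones. When $s<D$ we also change their weights, so that their peak heights stay fixed. A random splitting of a packing gives two distant sets of parameters whose samples are hard to distinguish. The metric separates these two sets.

**1. Instance Construction.** Let $k=\max\{1,\lfloor(M-1)/2\rfloor\}$, so that $M/4\le k\le M/2$. Fix $n\ge1$ and put

$$\alpha=\alpha_n=c_1\min\{1,\Psi/\sqrt{n\bar w}\},$$

where $c_1\le1/4$ is chosen in Step 3. For $v\in\{0,1\}^k$ we define a mixture $P_v$ with density $p_v$. Its means are $\mu_m=mD+n$. For $l\le k$, mode $2l$ has standard deviation $\sigma_l=1-\alpha v_l$. All other variances equal $1$. The weights depend on the regime.

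- If $s\ge D$, each mode $2l$ has weight $\bar w$, and the other modes share the remaining weight equally.
- If $s<D$, let $W=(1-2k\bar w)/(M-k)$. Mode $2l$ has weight $2\bar w\sigma_l$, mode $2l-1$ has weight $W+2\bar w\alpha v_l$, and all other modes have weight $W$.

In the second case, $M\bar w=e^{s-D^2/2}$ gives

$$M\bar w\le M\bar w\Psi^2\le D^5e^{D-D^2/2}\le\tfrac12. \tag{3}$$

Hence $W\ge1/(2M)\ge\bar w$. In both cases all the parameters lie in $\mathcal P$.

**2. Divergence Bound.** We claim that

$$\chi^2(P_v\|P_0)\le Ck\bar w\alpha^2/\Psi^2\le Cc_1^2k/n. \tag{4}$$

We use the inequality $(\sum_l u_l)^2/\sum_l r_l\le\sum_l u_l^2/r_l$ for $r_l>0$. For $s\ge D$ it reduces (4) to

$$\chi^2\big(\mathcal N(0,\sigma_l^2)\,\|\,\mathcal N(0,1)\big)=(1-(1-\sigma_l^2)^2)^{-1/2}-1\le C\alpha^2.$$

For $s<D$, write $z_l=y-\mu_{2l}$. Then

$$p_v-p_0=\sum_l2\bar w\big(\phi(z_l/\sigma_l)-\phi(z_l)\big)+\sum_l2\bar w\alpha v_l\,\phi(z_l+D)=:U_1+U_2.$$

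By (3), $\int U_2^2/p_0\le4k\bar w^2\alpha^2/W\le4k\bar w\alpha^2/\Psi^2$.

For $U_1$ we use $|\phi(z/\sigma_l)-\phi(z)|\le C\alpha z^2\phi(z)$. Since $M\ge3$, each mode $2l$ has two neighbors of weight $W$ under $P_0$. Therefore

$$p_0\ge\sum_l\Big(2\bar w\phi(z_l)+\frac W2\big(\phi(z_l-D)+\phi(z_l+D)\big)\Big)\ge\frac{\bar w}4\sum_l\phi(z_l)\big(1+e^{D|z_l|-s}\big).$$

It follows that

$$\int\frac{U_1^2}{p_0}\le Ck\bar w\alpha^2\int\frac{z^4\phi(z)}{1+e^{D|z|-s}}\,dz\le\frac{Ck\bar w\alpha^2}{D^5}\int_0^\infty\frac{u^4}{1+e^{u-s}}\,du.$$

The last integral is at most $24e^s$ for every $s$. For $s\ge1$, splitting it at $u=s$ bounds it by $Cs^5$. These two bounds give (4).

**3. Two Indistinguishable Sets.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. A maximal set with pairwise distances above $k/4$ thus has at least $e^{k/8}>1$ elements. Form $K\ge e^{k/8}/3$ disjoint pairs $(v^j,v'^j)$ from such a set.

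Independently for each pair, toss a fair coin to put one member in $S_n^+$ and the other in $S_n^-$. Let $\bar P_\pm$ be the average of $P_v^{\otimes n}$ over $S_n^\pm$. Then

$$\bar P_+-\bar P_-=\frac1K\sum_j\varepsilon_j\big(P_{v^j}^{\otimes n}-P_{v'^j}^{\otimes n}\big)$$

with independent uniform signs $\varepsilon_j$. By (4), $\chi^2(P_v^{\otimes n}\|P_0^{\otimes n})\le e^{Cc_1^2k}-1$. Cross terms vanish in expectation, so

$$\mathbb E_\varepsilon\int\frac{(\bar p_+-\bar p_-)^2}{p_0^{\otimes n}}\le\frac4K\big(e^{Cc_1^2k}-1\big)\le12e^{-k/8}\big(e^{Cc_1^2k}-1\big).$$

For a small numerical $c_1$, this is at most $1/9$ for all $k\ge1$. By Cauchy–Schwarz, some choice of signs gives $\mathrm{TV}(\bar P_+,\bar P_-)\le1/6$. Fix such a choice for each $n$, and regard $S_n^\pm$ as subsets of $\mathcal P$.

**4. The Metric.** Let $\delta_n=\min\{G,\rho M\alpha_n/16\}$ and

$$m_f(\theta)=\sup_{n\ge1}\big(\delta_n-\rho\,\mathrm{dist}_{\ell_1}(\theta,S_n^+)\big)_+.$$

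This metric is $\rho$-sensitive and takes values in $[0,G]$. The variance coordinates put $S_n^+$ and $S_n^-$ at distance at least $k\alpha_n/4\ge M\alpha_n/16$. The mean coordinates put sets with different $n$ at distance at least $M$. Hence $m_f=\delta_n$ on $S_n^+$ and $m_f=0$ on $S_n^-$.

**5. Final Regret Bound.** Take $n=\lfloor3T/(2N)\rfloor\ge1$, and let $T_i$ be the total number of pulls of arm $i$. Under $\mathbb P_0$, draw all arms independently and uniformly from $S_n^-$. Under $\mathbb P_i$, draw arm $i$ from $S_n^+$ instead.

At most $T/(n+1)\le2N/3$ arms are pulled more than $n$ times, so $\frac1N\sum_i\mathbb P_0(T_i\le n)\ge1/3$. The event $\{T_i\le n\}$ is determined by the first $n$ rewards of arm $i$, the reward sequences of the other arms, and the policy's random seed. These three are independent, and only the law of the first differs between $\mathbb P_0$ and $\mathbb P_i$. Step 3 gives $\frac1N\sum_i\mathbb P_i(T_i\le n)\ge1/6$.

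Under $\mathbb P_i$, the regret on this event is at least $\delta_n(T-n)\ge\delta_nT/4$. Under the prior that first picks $i$ uniformly, the expected regret is therefore at least $\delta_nT/24$. Finally, $\delta_n\ge c\min\{G,\rho M,\rho\Lambda\sqrt{N/T}\}$. ∎

### A.2 Proof of Theorem 3.2

*Proof Outline.* We first show that $\mathsf{Fit}$ is stable and that an error in one mode has little effect near the others. We then collect the sampling noise into one random variable $\Xi$. When $\Xi$ is small, a deterministic induction shows that each stage finds a new mode and each sweep contracts the errors.

For $g=w\mathcal N(\mu,\nu)$ and $\hat g=\hat w\mathcal N(\hat\mu,\hat\nu)$ with variances in $(0,1]$, define

$$d(\hat g,g)=|\hat w/w-1|+|\hat\mu-\mu|+|\hat\nu-\nu|.$$

We represent $\hat g=0$ by $(\hat w,\hat\mu,\hat\nu)=(0,\mu,\nu)$, so that $d(0,g)=1$.

**Lemma A.1** (Local Fit). *Let $g=w\mathcal N(\mu,\nu)$ with $\nu=\sigma^2\in[\bar\nu,1]$, and let $\ell=\min\{1,h/\sigma\}$. Suppose that $|x-\mu|\le2h$ and $\|Q-g\|_{B(\mu,5h)}\le tw\ell^3$, where $t$ is below a small numerical constant. Then $\mathsf{Fit}(x,Q)$ is well defined and $d(\mathsf{Fit}(x,Q),g)\le Ct$.*

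*Proof.* The routine commutes with translations and with multiplying $Q$ by a positive constant. It also commutes with rescaling, if $h$ and the clipping interval are rescaled too. Divide lengths by $\max(\sigma,h)\le1$, which can only enlarge the errors. We may then assume

$$\mu=0,\qquad w=1,\qquad\max(\sigma,h)=1,\qquad\ell=h.$$

For $f\in C^1$ supported in $B(0,5h)$, integration by parts gives

$$g[yf]=\nu g[f'],\qquad|(Q-g)[f]|\le th^3\int|f'|. \tag{5}$$

On $|y|\le\sigma h/2$ we have $\psi\ge c$, and the density of $g$ is at least $c/\sigma$. Hence $g[\psi]\ge ch$. Put $b=g[y\psi]/g[\psi]$ and $\psi_1=(y-b)\psi$. Then $|b|\le5h$, $g[\psi_1]=0$, and

$$g[\psi_1']=g[(y-b)^2\psi]/\nu\ge c(\sigma h)^3/\sigma^3=ch^3.$$

Also $|g[\psi']|\le Ch^2$. For $h=1$ this holds because $\psi'$ is bounded. For $\sigma=1$ it follows from $g[\psi']=g[y\psi]$.

By (5), the system (1) is equivalent to

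$$\hat\mu\,Q[f]+(\tilde\nu-\nu)\,Q[f']=(Q-g)[yf-\nu f'],\qquad f\in\{\psi,\psi_1\}.$$

For $j\le2$ we have $\int|\psi^{(j)}|\le Ch^{1-j}$ and $\int|\psi_1^{(j)}|\le Ch^{2-j}$. For small $t$, (5) therefore gives

$$
\begin{aligned}
Q[\psi]&\ge ch, & |Q[\psi']|&\le Ch^2, & |(Q-g)[y\psi-\nu\psi']|&\le Cth^2,\\
|Q[\psi_1]|&\le Cth^4, & Q[\psi_1']&\ge ch^3, & |(Q-g)[y\psi_1-\nu\psi_1']|&\le Cth^3.
\end{aligned}
$$

Divide the first equation by $h$ and the second by $h^3$. The diagonal entries are then at least $c$, the off-diagonal entries are $O(1)$ and $O(t)$, and the right sides are $O(t)$. For small $t$ the system is invertible and $|\hat\mu|+|\tilde\nu-\nu|\le Ct$. Clipping does not increase the variance error.

Let $A(u,v)=\mathcal N(u,v)[\psi]$. On the segment from $(0,\nu)$ to $(\hat\mu,\hat\nu)$, both partial derivatives of $A$ are $O(h)$. For $h=1$, they equal $\mathcal N(u,v)[\psi']$ and $\frac12\mathcal N(u,v)[\psi'']$, which are bounded. For $\sigma=1$, we have $v\ge1/2$, so the Gaussian density has bounded derivatives in $(u,v)$, while $\int\psi\le6h$. Thus $A(\hat\mu,\hat\nu)$ and $Q[\psi]$ both equal $g[\psi](1+O(t))$, and $|\hat w-1|\le Ct$. ∎

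**Lemma A.2** (Tails). *Let $\gamma=e^{-0.4D^2}$ and $d=d(\hat g,g)\le1$. If an interval $I$ is at distance at least $jD-1$ from $\mu$ for an integer $j\ge1$, then $|(\hat g-g)(I)|\le wd\gamma^j$.*

*Proof.* For $|z|\ge3$ and $v\le1$, the density of $\mathcal N(0,v)$ at $z$ and its derivatives in $z$ and $v$ are at most $z^2v^{-5/2}e^{-z^2/(2v)}$ in absolute value. This expression increases in $v\in(0,1]$ and decreases in $|z|$. By the mean value theorem, the density of $\hat g-g$ at $y\in I$ is at most $wd\,z^2e^{-z^2/2}$ in absolute value, where $z=|y-\mu|-1$. For large $D_0$, integration gives $|(\hat g-g)(I)|\le wd\,e^{-0.45(jD-1)^2}\le wd\gamma^j$. ∎

**Lemma A.3** (Sampling Noise). *Let $(Y_i,Z_i)_{i\le n}$ be the rewards and their latent modes. For a fixed set $A$, let $\hat H=\frac1n\sum_i\delta_{Y_i}\mathbf 1\{(Y_i,Z_i)\in A\}$ and $H=\mathbb E\hat H$. Then $\mathbb E\|\hat H-H\|_J^2\le10H(J)/n$ for every Borel set $J$.*

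*Proof.* Assume $p=H(J)>0$. Let $n'=n\hat H(J)$, and let $\hat F,F$ be the normalized restrictions of $\hat H,H$ to $J$. For $I\subseteq J$,

$$(\hat H-H)(I)=\frac{n'}n(\hat F-F)(I)+\Big(\frac{n'}n-p\Big)F(I).$$

Given $n'\ge1$, $\hat F$ is the empirical measure of $n'$ independent draws from $F$. The DKW inequality (Massart, 1990) states that their Kolmogorov distance exceeds $u$ with probability at most $2e^{-2n'u^2}$. Hence $\mathbb E[\|\hat F-F\|_J^2\mid n']\le4/n'$. The suprema of the two terms thus have second moments at most $4p/n$ and $p/n$. ∎

We now prove the theorem. We choose a small numerical $\eta>0$ first and $D_0$ afterwards. The constants $c,C$ in Steps 2 to 4 depend on neither. Since $h\ge1/(6D)$, any fixed power of $1/h$ times $e^{-cD^2}$ can be made as small as needed by increasing $D_0$.

Write $g_m=w_m\mathcal N(\mu_m,\sigma_m^2)$ and $P=\sum_mg_m$, and put

$$\ell_m=\min\{1,h/\sigma_m\},\qquad q_m=w_m\ell_m,\qquad\omega_m(r)=\min\{1,r/\sigma_m\}^2,\qquad J_m=B(\mu_m,5h).$$

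Note that $\ell_m\ge h$, so $q_m\ge w_mh\ge\bar wh$. Let $\beta=e^{6hD-D^2/2}$. Since $\beta/(M\bar w)=e^{6hD-s}\le\max\{1,e^{1-s}\}$,

$$\frac{M\bar w+\beta}{\bar w^2h^5}\le\frac{CM\Psi^2}{\bar w}=\frac{C\Lambda^2}M. \tag{6}$$

**Step 1: The Good Event.** The *core* of mode $m$ is the set $\{y:|y-\mu_m|<D-6h\}$. Let $E_m$ be the centered empirical measure, as in Lemma A.3, of the rewards that come from mode $m$ and fall in its core. Let $E_0$ be the centered empirical measure of the rewards that fall outside the core of their own mode. Then $\hat P-P=E_0+\sum_{m=1}^ME_m$. The probability that a reward falls outside its own core is at most $2\phi(D-6h)/(D-6h)\le C\beta h$.

For $m=1,\dots,M$ define

$$\xi_m=\sup_{r\ge h}\frac{\|E_m\|_{B(\mu_m,5r)}}{q_m\omega_m(r)}+\frac{\|E_m\|_{\{|y-\mu_m|\ge D/3\}}}{w_mh^3},\qquad\zeta_m=\frac{\|E_0\|_{J_m}}{\bar wh^3},\qquad\epsilon_m=\|\hat P-P\|_{J_m}.$$

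Let also $\zeta_0=\|E_0\|_{\mathbb R}/(\bar wh^3)$. Lemma A.3 bounds the second moments of the parts of $\xi_m$:

- The supremum over $r\ge\max(h,\sigma_m)$ contributes at most $C/(nw_m\ell_m^2)$.
- For $r<\sigma_m$ with $2^jh\le r<2^{j+1}h$, the supremum of the numerator has second moment at most $C2^jw_m\ell_m/n$. The denominator is at least $4^jw_m\ell_m^3$. Summing over $j\ge0$ gives at most $C/(nw_m\ell_m^5)$.
- The second term contributes at most $Ce^{-D^2/18}/(nw_mh^6)\le C/(nw_mh^5)$.

Applying Lemma A.3 also to the disjoint intervals $J_m$, we obtain

$$\mathbb E\xi_m^2\le\frac C{n\bar wh^5},\qquad\mathbb E\sum_{m=0}^M\zeta_m^2\le\frac{C\beta}{n\bar w^2h^5},\qquad\mathbb E\|\epsilon\|_2^2\le\frac Cn. \tag{7}$$

Define

$$\Xi^2=\sum_{m=1}^M\xi_m^2+\sum_{m=0}^M\zeta_m^2+\frac{\beta}{\bar w^2}\|\epsilon\|_2^2,\qquad\mathcal E=\{\Xi\le\eta\}.$$

By (6) and (7), $\mathbb E\Xi^2\le C\Lambda^2/(Mn)$. Markov's inequality gives the claimed bound on $\mathbb P(\mathcal E^c)$. The interval $J_m$ meets no core other than that of mode $m$, so

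$$\epsilon_m\le w_m\ell_m^3(\xi_m+\zeta_m). \tag{8}$$

From now on we work on $\mathcal E$.

**Step 2: The Induction Hypothesis.** Call a mode *found* once a center has been placed within $2h$ of its mean. We index the estimates by the corresponding true modes and set $\hat g_m=0$ for unfound modes. Put $d_m=d(\hat g_m,g_m)$, $a_m=w_md_m$ and $\Gamma=e^{0.3D^2}$.

Let $q^*$ be the largest $q_m$ among the modes that are unfound at the start of the current stage. We claim that at the start of each stage:

(i) the existing centers lie within $2h$ of distinct means, and every found mode has $q_m\ge q^*/4$;

(ii) $d_m\le1$ and $a_m\le\Gamma q^*$ for all $m$.

At the first stage (i) is vacuous, and (ii) holds because $a_m=w_m\le q^*/h$.

**Step 3: Finding a New Mode.** Let $R=\hat P-\sum_j\hat g_j$ and $F_j(x)=g_j(B(x,h))$. For an admissible $x$, let $m$ be the nearest unfound mode and let $r=\max\{h,|x-\mu_m|\}$. We show that

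$$|R(B(x,h))-F_m(x)|\le6\eta q^*\omega_m(r). \tag{9}$$

Write $I=B(x,h)$. The difference in (9) equals $\sum_{j\ne m}(g_j-\hat g_j)(I)+\sum_{j=0}^ME_j(I)$. We bound its parts in turn.

- *Found modes.* By admissibility and (i), $I$ is at distance at least $D-6h\ge D-1$ from every found mean. It therefore misses their cores. The $j$-th found mean on either side is at distance at least $jD-1$. By Lemma A.2 and (ii), these modes contribute at most $3\gamma\Gamma q^*\le\eta h^2q^*$.
- *Other unfound modes.* Their means are at least $D/2$ from $x$, hence at least $D/3$ from $I$. They are $D$-separated and have weights at most $q^*/h$. Their total mass in $I$ is at most $3e^{-D^2/18}q^*/h\le\eta h^2q^*$. At most two cores meet $I$, and for each such mode $j\ne m$ we have $|E_j(I)|\le\eta w_jh^3\le\eta h^2q^*$.
- *Remaining noise.* We have $|E_0(I)|\le\eta\bar wh^3\le\eta h^2q^*$. Since $I\subseteq B(\mu_m,5r)$, we also have $|E_m(I)|\le\eta q^*\omega_m(r)$.

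As $\omega_m(r)\ge h^2$, this proves (9).

For each unfound mode $j$, let $x_j^\circ$ be a grid point within $h/2$ of $\mu_j$. It is admissible by (i), and $j$ is its nearest unfound mode. Moreover,

$$F_j(x_j^\circ)\ge g_j(B(\mu_j,h/2))\ge q_j/3,\qquad\sup_xF_j(x)\le q_j.$$

By (9), the objective in step 1 of Algorithm 1 is at least $(1/3-6\eta)q^*>0$ at some admissible point. It is positive at only finitely many grid points, so a maximizer $x$ exists. Let $m$ be the unfound mode nearest to $x$. By (9) again,

$$q_m\ge F_m(x)\ge(1/3-12\eta)q^*\ge q^*/4.$$

Suppose that $r=|x-\mu_m|\ge2h$. For $|u|\le h$,

$$(r+u)^2-(h/2+u)^2\ge(r-h/2)(r-3h/2)\ge3r^2/16.$$

The function $F_m$ is symmetric and unimodal about $\mu_m$. Comparing the integrands in $F_m(\mu_m+r)$ and $F_m(\mu_m+h/2)$ therefore gives $F_m(x)\le e^{-3r^2/(32\sigma_m^2)}F_m(x_m^\circ)$. Hence

$$F_m(x_m^\circ)-F_m(x)\ge cq^*\omega_m(r).$$

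On the other hand, the maximality of $x$, (9) and $\omega_m(h)\le\omega_m(r)$ bound this difference by $12\eta q^*\omega_m(r)$. For small $\eta$ this is a contradiction. So the new center lies within $2h$ of $\mu_m$. Since $q^*$ does not increase between stages, (i) is preserved.

**Step 4: Refitting.** Suppose (ii) holds before a sweep, and let $m$ be a found mode, possibly the new one. By Lemma A.2, the measure $Q=\hat P-\sum_{j\ne m}\hat g_j$ satisfies

$$\|Q-g_m\|_{J_m}\le e_m:=\epsilon_m+\sum_{j\ne m}\gamma^{|j-m|}a_j.$$

We have $w_m\ell_m^3\ge q^*h^2/4$. Together with (8), this gives $e_m/(w_m\ell_m^3)\le2\eta+12\gamma\Gamma/h^2\le3\eta$. Lemma A.1 applies, and the updated errors satisfy

$$d_m^+\le\frac{Ce_m}{w_m\ell_m^3}\le\frac12,\qquad a_m^+\le\frac{Ce_m}{h^3}. \tag{10}$$

Let $q'$ be the value of $q^*$ at the next stage, with $q'=\bar wh$ if this is the last stage. Then $\bar wh\le q'\le q^*$. On $\mathcal E$,

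$$\epsilon_m\le\bar w/\sqrt\beta\le e^{D^2/4}q'/h,$$

so $C\epsilon_m/h^3\le\Gamma q'/2$. Also $3C\gamma/h^3\le1/4$, and every mode that is still unfound has $a_j=w_j\le q'/h\le\Gamma q'/2$. Therefore

$$\|a^+\|_\infty\le\tfrac12\Gamma q'+\tfrac14\|a\|_\infty.$$

In particular (ii) holds after every sweep. Initially $\|a\|_\infty\le1$, and $4^{-L}\le\bar w/n\le\Gamma q'/3$. After $L$ sweeps we thus have $\|a\|_\infty\le\frac23\Gamma q'+4^{-L}\le\Gamma q'$. This completes the induction.

**Step 5: Final Error.** In stage $M$ all modes are found. The symmetric matrix $(\gamma^{|j-m|}\mathbf 1_{j\ne m})$ has row sums at most $3\gamma$, so its operator norm is at most $3\gamma$. By (10), each sweep gives

$$\|a^+\|_2\le C\|\epsilon\|_2/h^3+\tfrac14\|a\|_2.$$

Initially $\|a\|_2\le\sum_m w_m=1$. Before the last sweep we therefore have $\|a\|_2\le C\|\epsilon\|_2/h^3+4\bar w/n$. By (8) and (10), the final errors satisfy

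$$d_m\le C(\xi_m+\zeta_m)+u_m,\qquad\|u\|_2\le\frac{C\gamma\|a\|_2}{\bar wh^3}\le\frac{\sqrt\beta}{\bar w}\|\epsilon\|_2+\frac1n. \tag{11}$$

Here we used $C\gamma/h^6\le e^{-D^2/4}\le\sqrt\beta$.

Sorting by centers recovers the order of the modes, and $|\hat w_m-w_m|\le|\hat w_m/w_m-1|$. Hence $\|\hat\theta_n-\theta\|_2\le\|d\|_2\le C\Xi+1/n$ on $\mathcal E$. Since $\Lambda^2\ge M$, the second bound of the theorem follows.

If $D^2/2-D\ge\log(1/\bar w)$, then $h=1/6$ and $\beta\le\bar w$. In that case (7) and (11) give $\mathbb E[d_m^2\mathbf 1_{\mathcal E}]\le C/(n\bar w)$. ∎

### A.3 Proof of Theorem 3.3

*Proof Outline.* Taking the median of three estimates squares their failure probability. This makes the errors summable over dyadic sample sizes, so no logarithmic factor arises.

**Lemma A.4.** *Suppose that for every arm, all $n\ge1$ and all $u>0$,*

$$\mathbb P\big(|\hat m_n-m_f(\theta)|\ge u\big)\le\frac{\lambda^2}{nu^2}+\frac{n_0}n. \tag{12}$$

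*Then Algorithm 2 has $\mathsf R_T\le C\lambda\sqrt{NT}+C\Delta_{\max}V$, where $V=(Nn_0)^{2/3}T^{1/3}$.*

*Proof.* If $T<Nn_0$, then $T\le V$ and the claim is trivial. Assume $T\ge Nn_0$, so that $V=N\tau_T\ge Nn_0$.

Draw an infinite reward sequence for each arm in advance, and let $X_{i,n}=|\tilde m_{i,n}-m_f(\theta^i)|$. Throughout, $n$ ranges over powers of two. If the median errs by at least $u$, then so do two of the three blocks. Hence

$$\mathbb P(X_{i,n}\ge u)\le\frac{6\lambda^4}{n^2u^4}+\frac{6n_0^2}{n^2}. \tag{13}$$

An arm with infinite index has fewer than $6\tau_T$ pulls. Such arms are therefore played in at most $7V$ rounds.

In every other round all indices are finite. Let $*$ be an optimal arm and $Z_t=\sup_{n\ge\tau_t}(X_{*,n}-b_t/n)_+$. If arm $i$ is played in such a round with block size $n$, comparing the two indices gives

$$\Delta_i\le b_t/n+X_{i,n}+Z_t.$$

At least one of the three terms is at least $\Delta_i/3$. We treat the three cases for arms with $\Delta_i>0$.

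*Case 1: $b_t/n\ge\Delta_i/3$.* Then $3\le T_i<6n\le18b_T/\Delta_i$. These rounds cost at most $18Nb_T=18\lambda\sqrt{NT}$ in total.

*Case 2: $X_{i,n}\ge\Delta_i/3$.* Arm $i$ is played at most $3n$ times with block size $n$. By (13), the expected number of its pulls in this case is at most

$$\sum_n3n\min\Big\{1,\frac{C(\lambda^2/\Delta_i^2+n_0)^2}{n^2}\Big\}\le C\Big(\frac{\lambda^2}{\Delta_i^2}+n_0\Big).$$

Arms with $\Delta_i\le\lambda\sqrt{N/T}$ cost at most $\lambda\sqrt{NT}$ in total. By the display, the other arms cost at most $C\lambda\sqrt{NT}+CNn_0\Delta_{\max}$.

*Case 3: $Z_t\ge\Delta_i/3$.* The round costs at most $3\min\{Z_t,\Delta_{\max}\}$. Apply (13) at the level $\max\{u,b_t/n\}$ and sum the geometric series on both sides of $n=b_t/u$. This gives

$$\mathbb P(Z_t>u)\le\sum_n6\lambda^4\min\Big\{\frac{n^2}{b_t^4},\frac1{n^2u^4}\Big\}+\sum_{n\ge\tau_t}\frac{6n_0^2}{n^2}\le\frac{C\lambda^2N}{tu^2}+C\Big(\frac{Nn_0}t\Big)^{2/3}.$$

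Integrating the minimum of this bound and $1$ over $u\in(0,\Delta_{\max})$ gives

$$\mathbb E\min\{Z_t,\Delta_{\max}\}\le C\lambda\sqrt{N/t}+C\Delta_{\max}(Nn_0/t)^{2/3}.$$

Summing over $t\le T$ completes the proof. ∎

We now prove the theorem. Projection onto a closed convex set is nonexpansive, so

$$|m_f(\Pi\hat\theta_n)-m_f(\theta)|\le\rho\sqrt{3M}\,\|\hat\theta_n-\theta\|_2.$$

Theorem 3.2 and Markov's inequality give (12) with $\lambda=C_1\rho\Lambda$ and $n_0=C_1\Lambda^2/M$. Lemma A.4 then yields (2).

Suppose that $\Delta_{\max}\le G\le\rho\sqrt M$. We always have $\mathsf R_T\le GT$, and

$$G\min\{T,V\}\le GT^{1/4}V^{3/4}=G\sqrt{Nn_0T}\le C\rho\Lambda\sqrt{NT}.$$

Together with (2), this gives $\mathsf R_T\le C\min\{GT,\rho\Lambda\sqrt{NT}\}$. Theorem 3.1 gives the matching lower bound, because $G\le\rho M$.

Finally, suppose that $G>\rho\sqrt M$ and $T\ge(G/(\rho\sqrt M))^6N\Lambda^2/M$. Then the second term of (2) is at most a constant times the first. Also $\rho\Lambda\sqrt{NT}\le\rho\sqrt M\,T$, so the minimum in Theorem 3.1 equals $\rho\Lambda\sqrt{NT}$. ∎

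### A.4 Proof of Corollary 3.4

For the upper bound, run Algorithm 2 with $\hat m_n=\hat\mu_M$ or $\hat m_n=\hat\mu_M-\hat\mu_1$. By the last part of Theorem 3.2, (12) holds with $\lambda=C/\sqrt{\bar w}$ and $n_0=CM/\bar w$. Lemma A.4 gives

$$\mathsf R_T\le C\sqrt{NT/\bar w}+C(NM/\bar w)^{2/3}T^{1/3}.$$

The first term dominates when $T\ge NM^4/\bar w$.

For the lower bound, let $n=\lfloor3T/(2N)\rfloor$, so that $n\bar w\ge1$. Take $\theta\in\mathcal P$ with unit variances and $w_M=\bar w$. Obtain $\theta'\in\mathcal P$ by increasing $\mu_M$ by $\alpha=c/\sqrt{n\bar w}\le1$. Both metrics increase by $\alpha$.

The $\chi^2$ divergence of the new reward law from the old one is at most $\bar w(e^{\alpha^2}-1)\le2c^2/n$. For small $c$, their $n$-fold products are within $1/6$ in total variation. Step 5 of Appendix A.1, with $S_n^-=\{\theta\}$ and $S_n^+=\{\theta'\}$, now gives $\mathsf R_T\ge\alpha T/24\ge c\sqrt{NT/\bar w}$. ∎
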